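# Polynomial-Time Rates for Additive Optimal Transport Regression of Univariate Distributions: A Curse of Dimensionality under the Noisy XOR Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive optimal transport regression (ADOPT) composes $p$ transport maps, one per predictor, in order to escape the curse of dimensionality. We ask whether a computationally feasible estimator can do so. The responses are distributions on an interval. The transports are uniformly bi-Lipschitz with $s\ge1$ bounded derivatives, and they and their first $s-1$ derivatives are $\beta$-Hölder in the predictor, $\beta\le1$. Over arbitrary designs, exhaustive search attains squared prediction error $n^{-2\beta/(3\beta+1)}$, up to logarithms, for every $p$. We show that under the noisy XOR hypothesis the best exponent attainable in polynomial time is only $8\beta s/(p+O(1))$. The matching estimator, based on semidefinite programming, needs no hypothesis. When the design density is bounded above and below, the answer depends on $s$. For $s\ge2$, the exponent $2\beta/(3\beta+1)$ is attainable in polynomial time. For $s=1$, $p\ge7$, suitable regularity constants and a baseline distribution with an isolated atom, we prove unconditionally that polynomially many statistical queries cannot give an exponent above $16\beta/(p-2)$.

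## 1 INTRODUCTION

We consider the regression of a random probability distribution $Y$ on predictors $X\in[0,1]^p$. If the regression function is only known to be $\beta$-Hölder, the optimal squared error is of order $n^{-2\beta/(2\beta+p)}$. For real responses, additive structure removes $p$ from this exponent (Stone, 1985). It does so at little computational cost: linear least squares attains the univariate prediction rate, up to a logarithm, however the predictors depend on each other (Györfi et al., 2002).

Song and Müller (2025) proposed ADOPT to bring these benefits to responses in geodesic spaces. Each predictor contributes a transport map, and addition is replaced by composition. They fit the model by transport backfitting and prove that one component is estimated consistently when the others are known. If the transports do not commute, as in Wasserstein space, their proof also needs vanishing noise. This leaves open whether any feasible method fits the model at a rate free of $p$.

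We study this question for distributions on an interval. Transports are uniformly bi-Lipschitz, with smoothness $s\ge1$ in the transported variable and $\beta\le1$ in the predictor. An estimator has *exponent* $a$ if its worst-case squared prediction error is $O(n^{-a})$. Without computational limits, every exponent below $2\beta/(3\beta+1)$ is attainable. For efficient estimators we prove three results.

1. **Arbitrary designs.** Under the noisy XOR hypothesis, the best polynomial-time exponent lies between $8\beta s/(p+4s^2+12s+4)$ and $8\beta s/p$ for all $p\ge5$. Compared with unstructured smoothing, the model thus divides the dimension by $4s$ to leading order, and cannot do more.
2. **Design density bounded above and below, $s\ge2$.** Every exponent below $2\beta/(3\beta+1)$ is attainable in polynomial time.
3. **Design density bounded above and below, $s=1$.** For $p\ge7$, estimators that make polynomially many statistical queries have exponent at most $16\beta/(p-2)$. This needs no unproved hypothesis. It uses regularity constants depending on $p$ and a baseline with an isolated atom.

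The factor four comes from halving the predictors twice. Since transports are increasing, comparing the regression function with a given level amounts to comparing two chains of half the length. Each of these is a matrix of bounded factorization norm, whose rows and columns involve a quarter of the predictors each.

**Outline of the paper**: Sections 2 and 3 cover earlier work and the computational framework. Section 4 gives the model, the estimator and the theorems, and Section 5 discusses their limits. All proofs are in the Supplement.

## 2 RELATED WORK

Fréchet regression is due to Petersen and Müller (2019), and the geodesic transports behind ADOPT are due to Zhu and Müller (2023). Smooth backfitting (Mammen et al., 1999) has been extended to Hilbert spaces (Jeon and Park, 2020) and to Lie groups (Lin et al., 2023). Choi et al. (2026) obtain rates for general random objects by projecting the conditional Fréchet function onto additive functions. Ferrere et al. (2026) treat real additive models under unknown dependent designs. In these works the components are combined by commutative addition. We know of no published rates for ADOPT.

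Entropy bounds give dimension reduction for many compositional models (Horowitz and Mammen, 2007; Schmidt-Hieber, 2020), without addressing computation. Our benchmark, Theorem 1(a), is a routine result of this kind. Using random constraint satisfaction to separate statistical from computational sample sizes goes back to work such as Daniely et al. (2013) and, for tensor completion, Barak and Moitra (2016). Known computational gaps in optimal transport concern measures in high dimension (Niles-Weed and Rigollet, 2019; Divol et al., 2022). Here the measures are univariate.

Our proofs borrow several ideas. Boosting on the level sets of the current fit is due to Kalai (2004, 2007) and Globus-Harris et al. (2023). We combine it with max-norm bounds (Srebro and Shraibman, 2005) and a sparse-grid identity in the manner of Smolyak (1963). A discretized chain of transports is a monotone branching program (Meka and Zuckerman, 2013), and Example 1 adapts the device of computing and then undoing (Bennett, 1973; Barrington, 1989). The signed measures in Lemma 3 are dual witnesses for threshold degree (O'Donnell and Servedio, 2010). The query bound uses the correlation method of Feldman et al. (2017), on instances resembling the planted problems of Feldman et al. (2018). The main new steps are Lemma 2, which gives the fourfold reduction, and Lemmas 3 and 4, which hide a chain of transports from all low-dimensional marginals of a positive density.

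## 3 PRELIMINARIES

### 3.1 Fréchet means and transports

Let $\mathcal W$ be the set of probability measures on $[0,1]$, identified with their left-continuous quantile functions on $(0,1)$. The Wasserstein metric $d$ is the $L^2$ distance between quantile functions, and the Fréchet mean $\mathbb E_\oplus$ is their pointwise mean.

An increasing bijection $T$ of $[0,1]$ acts on $\mathcal W$ by $\nu\mapsto T\circ\nu$. It is the geodesic transport from the uniform distribution to the distribution with quantile function $T$. Transport addition is $T_1\oplus T_2=T_2\circ T_1$.

**Example 1 (Composition creates interactions)** Let $\sigma_1,\dots,\sigma_q\in\{\pm1\}$ and $0<A<\delta$. On the real line, shift by $\pi\delta\sigma_j/2$ for each $j<q$, apply $u\mapsto u+A\sigma_q\cos(u/\delta)$, and undo the shifts. Since $e^{i\pi\sigma_j/2}=i\sigma_j$, these $2q-1$ increasing maps compose to
$$u\mapsto u+A\,\sigma_1\cdots\sigma_q\cos\{u/\delta+(q-1)\pi/2\}.\tag{1}$$

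### 3.2 Models of computation

All model parameters are fixed rational constants. A *polynomial-time estimator* receives $n$ observations and a point $x$, and returns a finitely supported distribution $\hat m(x)$ in time polynomial in $n$. It may be randomized, and it reads predictors and quantiles to polynomially many bits. The degree of the polynomial may depend on $p$.

**Assumption 1 (Noisy XOR hypothesis)** Fix any $q\ge3$ and $\gamma>0$. Draw $\xi$ uniformly from $\{\pm1\}^k$. Given $\xi$, draw $\lfloor k^{q/2-\gamma}\rfloor$ independent samples $(i_1,\dots,i_q,y)$, where the indices are distinct and uniform in $\{1,\dots,k\}$. Consider two cases:

- $y=\xi_{i_1}\cdots\xi_{i_q}$, with the sign flipped independently with probability $1/4$;
- $y$ is an independent fair sign.

No randomized polynomial-time algorithm distinguishes these cases with advantage bounded away from zero as $k\to\infty$.

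This standard conjecture is also known as sparse learning parity with noise (Feige, 2002; Alekhnovich, 2003). See Kothari et al. (2017) and Bangachev et al. (2024) for the evidence. Only Theorem 1(c) uses it.

**Definition 1 (Statistical queries)** *A statistical query estimator with sample parameter $n$ adaptively submits bounded measurable functions $\phi(X,Y)$. For each, an oracle returns a number within $\{\operatorname{Var}(\phi)/n\}^{1/2}$ of $\mathbb E\phi$. The estimator may be randomized and has unlimited running time. Its risk is taken against the worst valid oracle.*

This model follows Kearns (1998). The oracle is at least as accurate as the VSTAT$(n)$ oracle of Feldman et al. (2017).

## 4 EFFICIENT ADDITIVE OPTIMAL TRANSPORT REGRESSION

### 4.1 Population Model

Let $0<\beta\le1$, let $s\ge1$ be an integer, and let $L\ge2$. The class $\mathcal P=\mathcal P(p,\beta,s,L)$ consists of all laws of $(X,Y)$ on $[0,1]^p\times\mathcal W$ with
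$$m(x):=\mathbb E_\oplus[Y\mid X=x]=T_p(x_p)\circ\cdots\circ T_1(x_1)\circ\mu.\tag{2}$$
Here $\mu\in\mathcal W$ is the *baseline*, and each $T_j(x)=T_j(x,\cdot)$ is a $C^s$ increasing bijection of $[0,1]$ such that
$$\begin{gathered}\partial_uT_j\ge1/L,\qquad |\partial_u^lT_j|\le L\quad(1\le l\le s),\\ |\partial_u^lT_j(x,u)-\partial_u^lT_j(x',u)|\le L|x-x'|^\beta\quad(0\le l<s).\end{gathered}\tag{3}$$
The subclass $\mathcal P_\kappa$ requires that $X$ have a density with values in $[\kappa,1/\kappa]$. For an independent copy $X$ of the predictor, put
$$\operatorname{Risk}(\hat m)=\mathbb E\,d^2(\hat m(X),m(X)).$$

The model of Song and Müller makes three further requirements:

- $\mathbb ET_j(X_j)=\mathrm{id}$ for each $j$;
- $\mu=\mathbb E_\oplus Y$;
- $Y=\varepsilon(m(X))$, for a random map $\varepsilon:\mathcal W\to\mathcal W$ that is independent of $X$ and satisfies $\mathbb E_\oplus\varepsilon(\nu)=\nu$.

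Call a law *strict* if it meets them. Our lower bounds use only strict laws, with known order of composition and with noise tending to zero. Our upper bounds need none of these restrictions.

### 4.2 Estimation

We estimate one quantile at a time. For $v\in(0,1)$, put $Z=Y(v)$ and $u_0=\mu(v)$. Then
$$f(x):=\mathbb E[Z\mid X=x]=T_p(x_p)\circ\cdots\circ T_1(x_1)(u_0).\tag{4}$$

For an integer $k$, let $[t]$ and $\langle t\rangle$ be the midpoint of the cell containing $t$ when $[0,1]$ is cut into $k$ and $k^s$ equal cells, respectively. For $S\subset\{1,\dots,p\}$, let $x^S$ have coordinates $\langle x_j\rangle$ for $j\in S$ and $[x_j]$ otherwise. We treat the current fit $g:[0,1]^p\to[0,1]$ as one more predictor, and write $z^S=(x^S,\langle g(x)\rangle)$.

A matrix $M$ has *max-norm at most one* if $M(a,b)$ is the inner product of two vectors in a Hilbert unit ball, one depending only on $a$ and the other only on $b$. Define
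$$\mathcal H(g)=\Big\{x\mapsto\sum_{S,I,J}M_{S,I,J}(z^S_I,z^S_J):\ \text{each }M_{S,I,J}\text{ has max-norm at most one}\Big\}.$$
The sum runs over $|S|<s$ and over subsets $I,J$ of $\{1,\dots,p+1\}$ of size at most $\lceil(p+1)/4\rceil$. At most $s$ coordinates of $z^S$ are finely rounded. So each matrix has at most $k^D$ rows and columns, where
$$D=\lceil(p+1)/4\rceil+s(s-1).$$

**Algorithm 1 (Level-set transport fitting)**

1. Split the data into $\lceil\log^2n\rceil$ batches of equal size $N$, and set $k=\lceil N^{1/(4\beta s+D)}\rceil$.
2. For each level $v_i=(i-\frac12)/n$, $i\le n$, start from $g=1/2$. On each batch in turn, fit $\hat h\in\mathcal H(g)$ to $Z-g(X)$ by least squares, and replace $g$ by $g+\hat h$ truncated to $[0,1]$.
3. Return as $\hat m(x)$ the empirical distribution of the $n$ fitted values at $x$.

Each fit is a semidefinite program. The algorithm uses neither $L$ nor the order of composition.

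**Theorem 1** *Let $p\ge5$.*

*(a) There is an estimator, not required to be efficient, with*
$$\sup_{\mathcal P}\operatorname{Risk}\le C(\log n/n)^{2\beta/(3\beta+1)}.$$

*(b) Algorithm 1 runs in polynomial time and has*
$$\sup_{\mathcal P}\operatorname{Risk}\le C(\log^2n/n)^{2\beta s/(4\beta s+D)}.$$

*(c) Under Assumption 1, no polynomial-time estimator has $\sup_{\mathcal P}\operatorname{Risk}=O(n^{-a})$ with $a>4\beta s/\lceil p/2\rceil$. This remains true over strict laws with baseline $\mathrm{Unif}[1/4,3/4]$.*

*Hence, under Assumption 1, the supremum $a_{\rm poly}$ of polynomial-time exponents over $\mathcal P$ satisfies*
$$\frac{8\beta s}{p+4s^2+12s+4}\le a_{\rm poly}\le\frac{8\beta s}{p}.$$

### 4.3 Designs with Bounded Density

The designs used for Theorem 1(c) contain nearly duplicated predictors. If the design is regular and $s\ge2$, the curse disappears.

**Theorem 2** *For $s\ge2$ and any $p$, $L$ and $\kappa\in(0,1]$, there is a polynomial-time estimator with*
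$$\sup_{\mathcal P_\kappa}\operatorname{Risk}\le C(\log^2n/n)^{2\beta/(3\beta+1)}.$$

For $s=1$, a regular design is not enough, at least for statistical queries.

**Theorem 3** *Let $s=1$, $p\ge7$ and $q=\lfloor(p+1)/4\rfloor$. There are $L$ and $\kappa>0$, depending only on $p$, with the following property. Suppose the support of $\mu$ has an isolated point in $(0,1)$, and let $\gamma>0$. Then for some $c>0$ and all large $n$, every statistical query estimator with sample parameter $n$ and at most $\exp(n^c)$ queries has*
$$\operatorname{Risk}\ge n^{-4\beta/q-\gamma}\ge n^{-16\beta/(p-2)-\gamma}$$
*at some strict law in $\mathcal P_\kappa$ with baseline $\mu$.*

The same construction bears on transport backfitting itself.

**Corollary 1** *For $p\ge7$ and $\mu$ as in Theorem 3, there is a strict law with smooth transports, a smooth positive design density and nonconstant $m$, at which population transport backfitting never leaves its initial value $T_1=\dots=T_p=\mathrm{id}$.*

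## 5 DISCUSSION

Composing transports preserves a main statistical benefit of additivity, a rate exponent free of $p$. Under Assumption 1 it does not preserve the computational benefit over arbitrary designs. Theorem 2 shows that regularity of the design and of the transports together restores it.

The results have limits. Theorem 1 is sharp to leading order in $p$ and does not give the exact exponent for fixed $p$. For $\beta=s=1$ it proves a gap only when $p\ge17$. We do not claim that the exponent in Theorem 2 is optimal. The constants grow quickly with $p$, so the algorithms establish attainability and are not tuned for practice. They estimate $m$, and their output need not have the form (2).

Theorem 3 concerns a restricted class of algorithms, and its exponent is about twice that of Theorem 1(b). We do not know whether it holds for baselines with a positive density.

## References

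Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.

Bangachev, K., Bresler, G., Tiegel, S. and Vaikuntanathan, V. (2024). Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.

Barrington, D. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.* 38.

Bennett, C. (1973). Logical reversibility of computation. *IBM J. Res. Dev.* 17.

Choi, C., Song, W., Müller, H.-G. and Park, B. U. (2026). Additive Fréchet regression for random objects. arXiv:2611.26614.

Daniely, A., Linial, N. and Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*.

Divol, V., Niles-Weed, J. and Pooladian, A.-A. (2022). Optimal transport map estimation in general function spaces. arXiv:2212.03722.

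Feige, U. (2002). Relations between average case complexity and approximation complexity. *STOC*.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.

Feldman, V., Perkins, W. and Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.* 47.

Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Globus-Harris, I., Harrison, D., Kearns, M., Roth, A. and Sorrell, J. (2023). Multicalibration as boosting for regression. arXiv:2301.13767.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Horowitz, J. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* 35.

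Jeon, J. M. and Park, B. U. (2020). Additive regression with Hilbertian responses. *Ann. Statist.* 48.

Kalai, A. (2004). Learning monotonic linear functions. *COLT*.

Kalai, A. (2007). Learning nested halfspaces and uphill decision trees. *COLT*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* 45.

Kothari, P., Mori, R., O'Donnell, R. and Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. *STOC*.

Lin, Z., Müller, H.-G. and Park, B. U. (2023). Additive models for symmetric positive-definite matrices and Lie groups. *Biometrika* 110.

Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* 27.

Meka, R. and Zuckerman, D. (2013). Pseudorandom generators for polynomial threshold functions. *SIAM J. Comput.* 42.

Niles-Weed, J. and Rigollet, P. (2019). Estimation of Wasserstein distances in the spiked transport model. arXiv:1909.07513.

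O'Donnell, R. and Servedio, R. (2010). New degree bounds for polynomial threshold functions. *Combinatorica* 30.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.

Smolyak, S. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* 148.

Song, W. and Müller, H.-G. (2025). ADOPT: Additive optimal transport regression. arXiv:2512.08118.

Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. *COLT*.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13.

Zhu, C. and Müller, H.-G. (2023). Geodesic optimal transport regression. arXiv:2312.15376.

# Supplementary Materials

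## A Technical Details

### A.1 Notation and standard facts

Constants $C,c>0$ depend only on the fixed parameters of the statement being proved. For functions of $x$, $\|\cdot\|$ is the $L^2$ norm under the law of $X$. Other notation is local to each proof.

**Reduction to one quantile.** Let $\bar m(x)$ be the empirical distribution of the values $m(x)(v_i)$, $i\le n$. Monotonicity gives $d^2(\bar m(x),m(x))\le1/n$. Matching fitted and true values by index is a coupling of $\hat m(x)$ and $\bar m(x)$. Hence a uniform bound $\mathbb E\|\hat f-f\|^2\le r$ in problem (4) gives $\operatorname{Risk}\le2r+2/n$. All upper bounds are proved for (4).

**Two-valued responses.** If $Y\in\{\nu_+,\nu_-\}$, the third requirement of strictness always holds. Take an independent $V\sim\mathrm{Unif}[0,1]$. Let $\varepsilon$ send $t\nu_++(1-t)\nu_-$ to $\nu_+$ if $V\le t$ and to $\nu_-$ otherwise, and let it fix all points off this segment.

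**Lemma 1** *Let $|Z|\le B$ and $f=\mathbb E[Z\mid X]$, and let $\mathcal F$ be a class of functions bounded by $B$. Suppose $\hat f\in\mathcal F$ minimizes the mean squared error on $N$ independent observations to within $1/N$. Then*
$$\mathbb E\|\hat f-f\|^2\le\inf_{g\in\mathcal F}\|g-f\|^2+C_B\{\operatorname{Rad}_N(\mathcal F)+1/N\},\tag{S.1}$$
$$\mathbb E\|\hat f-f\|^2\le2\inf_{g\in\mathcal F}\|g-f\|^2+C_B(1+\log\mathcal N)/N.\tag{S.2}$$
*Here $\operatorname{Rad}_N$ is the Rademacher complexity, and $\mathcal N$ is the sup-norm covering number of $\mathcal F$ at radius $1/N$.*

### A.2 Proof of Theorem 1

**Part (a).** Cut each predictor range into $k$ cells, and take a grid of $O(k^\beta)$ states in $[0,1]$ with spacing at most $k^{-\beta}$. Consider chains that start at a state and read the predictors in some order. At each step, an arbitrary table maps the current state and the predictor's cell to a new state.

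The resulting class satisfies $\log|\mathcal F|\le Ck^{1+\beta}\log k$. Rounding the true chain at each step approximates $f$ uniformly to within $Ck^{-\beta}$, by (3). Apply (S.2) with $k\asymp(n/\log n)^{1/(3\beta+1)}$.

**Part (b).** The following lemma shows that each round can remove a fixed fraction of the error.

**Lemma 2** *There is a constant $\theta\in(0,1)$ such that for every $g:[0,1]^p\to[0,1]$, some $h\in\mathcal H(g)$ satisfies*
$$|f-g-h|\le\theta|f-g|+Ck^{-\beta s}\quad\text{everywhere.}$$

By Grothendieck's inequality, a matrix of max-norm at most one lies in twice the convex hull of the rank-one sign matrices (Srebro and Shraibman, 2005). There are at most $2^{2k^D}$ such sign matrices, and $\mathcal H(g)$ has boundedly many summands. The maximal inequality for finite classes gives $\operatorname{Rad}_N(\mathcal H(g))\le C(k^D/N)^{1/2}$, for any design.

Let $e_t$ be the value of $\mathbb E\|g-f\|^2$ after $t$ rounds. Condition on the earlier batches and apply (S.1) to the response $Z-g(X)$. Truncation cannot increase the error, and $(\theta a+b)^2\le\theta a^2+b^2/(1-\theta)$. Therefore
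$$e_t\le\theta e_{t-1}+C\{k^{-2\beta s}+(k^D/N)^{1/2}\}.$$
Both terms in braces are $O(N^{-2\beta s/(4\beta s+D)})$, and $\theta^{\log^2n}=O(1/n)$. This proves the risk bound. Section B treats the running time.

**Part (c).** Let $q=\lceil p/2\rceil\ge3$. We use $2q-1$ predictors. Any remaining predictor is independent and has the identity transport.

Cut $[0,1]$ into $2k$ equal cells, labelled by $(i,e)\in\{1,\dots,k\}\times\{\pm1\}$. Fix a smooth bump with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Given $\xi\in\{\pm1\}^k$, define $\sigma$ on cell $(i,e)$ as $e\xi_i$ times the rescaled bump. Then $|\sigma(x)-\sigma(x')|\le Ck^\beta|x-x'|^\beta$.

Let $\zeta$ be a smooth cutoff with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/8,7/8]$. With $\delta=c_0k^{-\beta}$ and $1\le j<q$, put
$$\begin{aligned}T_j(x,u)&=u+\tfrac\pi2\delta\,\sigma(x)\zeta(u),\\ T_q(x,u)&=u+\tfrac14\delta^s\sigma(x)\zeta(u)\cos(u/\delta),\\ T_{q+j}(x,u)&=u-\tfrac\pi2\delta\,\sigma(x)\zeta(u).\end{aligned}$$
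The factors multiplying $\sigma(x)$ have derivatives of size $O(\delta)$ in orders $0,\dots,s-1$, and at most $1/4+O(\delta)$ in order $s$. So (3) holds with $L=2$ when $c_0$ is small.

Let $\mu=\mathrm{Unif}[1/4,3/4]$ and
$$\varphi(v)=\tfrac14\delta^s\cos\{\mu(v)/\delta+(q-1)\pi/2\},\qquad \|\varphi\|_{L^2}^2\asymp k^{-2\beta s}.$$
Convert each XOR sample $(i_1,\dots,i_q,y)$ as follows. Draw fair signs $e_1,\dots,e_q$. For $j\le q$, draw $X_j$ uniformly from the middle half of cell $(i_j,e_j)$. For $j<q$, draw $X_{q+j}$ from the same set as $X_j$. Put
$$y'=y\,e_1\cdots e_q,\qquad Y=\mu+2y'\varphi.$$
This $Y$ is an increasing quantile function, and the conversion does not use $\xi$.

In the first case of Assumption 1, $\mathbb E[y'\mid X]=\chi(X)/2$, where $\chi(X)=\prod_{j\le q}\sigma(X_j)$. Thus $m(X)=\mu+\chi(X)\varphi$. For large $k$, all trajectories from $[1/4,3/4]$ stay in $[1/8,7/8]$, so (1) shows that (2) holds. The fair signs give $\mathbb ET_j(X_j)=\mathrm{id}$ and $\mathbb E_\oplus Y=\mu$. The law is therefore strict.

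Suppose a polynomial-time estimator has risk $O(n^{-a})$ on these laws, with $a>4\beta s/q$. Choose $\gamma>0$ with $a(q/2-\gamma)>2\beta s$. Train on $n=\lfloor k^{q/2-\gamma}\rfloor-1$ converted samples. On the last sample, accept if $\int(\hat m(X)-\mu)\varphi$ has sign $y'$, computing the integral to accuracy $\|\varphi\|_{L^2}^2/4$.

The computed sign equals $\chi(X)$ whenever $d(\hat m(X),m(X))<\|\varphi\|_{L^2}/2$. By Markov's inequality this fails with probability $O(n^{-a}k^{2\beta s})=o(1)$. So the test accepts with probability $3/4-o(1)$ in the first case, and at most $1/2$ in the second. This contradicts Assumption 1.

The final display of the theorem follows from $4D\le p+4+4s(s-1)$ and $\beta\le1$. ∎

### A.3 Proof of Theorem 2

We cover a discretized model by boundedly many convex cells, on each of which a Gauss–Newton step contracts.

**Centering.** Let
$$H_j(u)=\int T_p(x_p)\circ\cdots\circ T_{j+1}(x_{j+1})(u)\,dx,\qquad H_p=\mathrm{id}.$$
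Replace $T_j$ by $H_j\circ T_j\circ H_{j-1}^{-1}$, and $u_0$ by $H_0(u_0)$. This preserves $f$. It also preserves (3) for $s=2$, after enlarging $L$. We may therefore assume
$$\int_0^1T_j(x,u)\,dx=u.\tag{S.3}$$

**Discretization.** Let $k'=\lceil k^\beta\rceil$. Consider chains $\vartheta=(u_0,T_1,\dots,T_p)$ in which each $T_j$ is constant in $x$ on $k$ equal bins, and continuous and linear in $u$ on $k'$ equal pieces. Let $\Theta$ be the polytope of such chains that satisfy:

- $u_0\in[0,1]$, each map fixes $0$ and $1$, and (S.3) holds;
- all slopes lie in $[1/L,L]$, and slopes on adjacent pieces differ by at most $L/k'$;
- slopes on the same piece in bins $i,i'$ differ by at most $L(|i-i'|/k)^\beta$.

Write $u_j=T_j(x_j,u_{j-1})$ and $f_\vartheta=u_p$. Averaging the true maps over bins and interpolating in $u$ gives $\vartheta^*\in\Theta$ with $\|f_{\vartheta^*}-f\|_\infty\le Ck^{-\beta}$.

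Fix an integer $M$. Form a cell of $\Theta$ by confining $u_0$, and the slope of each $T_j$ at each point of $\{0,1/M,\dots,1\}^2$, to intervals of the form $[i/M,(i+1)/M]$. At breakpoints, use any fixed one-sided convention. These cells cover $\Theta$, and their number is bounded independently of $k$. Within a cell, initial points, slopes and hence values of the maps differ by at most $\eta=C(M^{-\beta}+k^{-\beta})$.

**Linearization.** Take $\vartheta,\bar\vartheta$ in one cell, and put $\Delta_j=\bar u_j-u_j$, so that $|\Delta_j|\le C\eta$. Let $b_j(x)$ be the slope of $T_j$ at $(x_j,u_{j-1})$. Then
$$\Delta_j=\lambda_j\Delta_{j-1}+(\bar T_j-T_j)(x_j,u_{j-1}),$$
where $\lambda_j$ is the average slope of $\bar T_j$ between $u_{j-1}$ and $\bar u_{j-1}$. The slope constraints give $|\lambda_j-b_j|\le C\eta$. Define
$$\ell_0=\Delta_0,\qquad \ell_j=b_j\ell_{j-1}+(\bar T_j-T_j)(x_j,u_{j-1}),\qquad A_\vartheta(\bar\vartheta)=f_\vartheta+\ell_p.$$
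The map $A_\vartheta$ is affine in $\bar\vartheta$. Subtracting the two recursions gives $|\Delta_p-\ell_p|\le C\eta\sum_{j<p}|\Delta_j|$.

By (S.3), $\Delta_j=\int\Delta_p\,dx_{j+1}\cdots dx_p$. Jensen's inequality and the density bounds give $\|\Delta_j\|\le\kappa^{-1}\|\Delta_p\|$. So for a large constant $M$ and all large $k$,
$$\|f_{\bar\vartheta}-A_\vartheta(\bar\vartheta)\|\le\tfrac1{10}\|f_{\bar\vartheta}-f_\vartheta\|.\tag{S.4}$$

**Iteration.** Use $\lceil\log_2n\rceil+1$ batches of size $N\asymp n/\log n$. Start anywhere in each nonempty cell. Given $\vartheta$, choose $\vartheta^+$ in that cell to minimize the squared error of $A_\vartheta(\vartheta^+)$ on a fresh batch. The class being fitted is uniformly bounded and has $\log\mathcal N\le Ck^{1+\beta}\log n$.

Put $r^2=k^{-2\beta}+k^{1+\beta}\log^2n/n$. In a cell containing $\vartheta^*$, let $E$ and $E^+$ be the root mean squares of $\|f_\vartheta-f_{\vartheta^*}\|$ and $\|f_{\vartheta^+}-f_{\vartheta^*}\|$. Apply (S.2) with competitor $A_\vartheta(\vartheta^*)$, and use (S.4) for both $\vartheta^*$ and $\vartheta^+$. This gives
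$$E^+\le\tfrac{\sqrt2}{10}E+Cr+\tfrac1{10}(E+E^+),$$
and hence $E^+\le E/2+Cr$. After $\lceil\log_2n\rceil$ steps, $E\le Cr$.

Run this in every cell, and for every order of composition if the order is unknown. Select among the boundedly many results by least squares on the last batch. By (S.2), the selected fit has mean squared error $O(r^2)$. Take $k\asymp(n/\log^2n)^{1/(3\beta+1)}$. ∎

### A.4 Proof of Theorem 3 and Corollary 1

We may take $p=4q-1$, giving any further predictors independent uniform laws and identity transports.

Let $\mathbb T=\mathbb R/\mathbb Z$. Call a function or signed measure on a power of $\mathbb T$ *invisible* if all its marginals on $q-1$ coordinates vanish. Equivalently, its Fourier coefficients vanish at every frequency with fewer than $q$ nonzero entries. Invisibility is preserved by translation, by convolution, and by multiplication with a function of additional coordinates.

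Fix a smooth odd surjection $a:\mathbb T\to[-1,1]$, and put
$$\Phi(t)=t+\frac{\sin\pi t}{2\pi},\qquad F(z)=\Phi\Big(\sum_{j\le q}a(z_j)\Big)+\sum_{q<j\le2q}a(z_j).$$

**Lemma 3** *There is a smooth $w:\mathbb T^{2q}\to(0,1]$ such that $wF$ is invisible.*

The weight $w$ may itself have informative marginals. The remaining $2q-1$ coordinates conceal them.

**Lemma 4** *There are $\kappa\in(0,1/2]$, a smooth $\lambda:\mathbb T\to(0,\infty)$ with mean one, and a smooth $\rho:\mathbb T^p\to[\kappa,2]$ such that $\rho-1$ and $\rho FG$ are invisible, where $G=\prod_{j>2q}\lambda(z_j)$.*

**Step 1: a centered chain that computes $FG$.** For $0\le j\le q$, let
$$H_j(t)=\int\Phi\big(t+a(z_{j+1})+\dots+a(z_q)\big)\,dz.$$
Then $H_q=\Phi$, $H_j'\in[1/2,3/2]$, and $H_j-\mathrm{id}$ is bounded. Oddness gives $H_0(0)=0$.

Put $R=2\max|FG|$. Choose a bounded smooth $\ell$ with $0\le\ell'\le1$ and $\ell(t)=t$ on $[-R,R]$. Define
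$$v_j(z,t)=\begin{cases}H_j\big(H_{j-1}^{-1}(t)+a(z)\big)-t,&j\le q,\\ a(z),&q<j\le2q,\\ (\lambda(z)-1)\ell(t),&j>2q.\end{cases}$$
Each $v_j$ has mean zero in $z$. The functions $v_j$ and $\partial_zv_j$ are bounded, and $1+\partial_tv_j$ lies between two positive constants.

Start the recursion $t_j=t_{j-1}+v_j(z_j,t_{j-1})$ at $t_0=0$. It gives $t_j=H_j(\sum_{i\le j}a(z_i))$ for $j\le q$, then $t_{2q}=F$, and finally $t_p=FG$.

**Step 2: a family of laws.** Fix a small $\alpha\in(0,1)$ and a large prime $J$. Put $K=\lceil J^{1+\alpha}\rceil$, $k=2KJ$ and $\delta=k^{-\beta}$. Let $\vartheta$ range over the polynomials of degree at most $J^\alpha$ over $\mathbb F_J$, with values read in $\{0,\dots,J-1\}$. There are at least $\exp(J^\alpha)$ of them. Define
$$\sigma_\vartheta(x)=(K+\vartheta(i))Jx\bmod1\qquad\text{for }x\in[i/J,(i+1)/J].$$
This map from $[0,1]$ to $\mathbb T$ is $k$-Lipschitz and measure preserving. We apply it to vectors coordinatewise.

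Let $u_*$ be the isolated atom of $\mu$. Choose a smooth cutoff $\zeta$ with values in $[0,1]$, equal to one near $u_*$, and zero near $0$, $1$ and the rest of the support of $\mu$. Set
$$T_j(x,u)=u+\delta\,\zeta(u)\,v_j\big(\sigma_\vartheta(x),(u-u_*)/\delta\big).$$
Its slope is $1+\zeta\partial_tv_j+O(\delta)$, and its variation in $x$ is at most $C\delta\min(1,k|x-x'|)$. So for large $J$, (3) holds with $s=1$ and with $L$ depending only on $q$.

Under $P_\vartheta$, let $X$ have density $\rho(\sigma_\vartheta(x))$. Let $y\in\{\pm1\}$ have conditional mean $(FG)(\sigma_\vartheta(X))/R$. Obtain $Y$ from $\mu$ by moving its atom from $u_*$ to $u_*+\delta Ry$. By Step 1, (2) holds, and $m_\vartheta(x)$ has that atom at $u_*+\delta(FG)(\sigma_\vartheta(x))$.

Under $P_0$, let $X$ be uniform and let $y$ be an independent fair sign. This is a strict law with $m=\mu$. The likelihood ratio of $P_\vartheta$ is $1+\psi_\vartheta\in[\kappa/2,3]$, where
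$$\psi_\vartheta(x,y)=(\rho-1)(\sigma_\vartheta(x))+\frac yR(\rho FG)(\sigma_\vartheta(x)).$$
By Lemma 4, under $P_\vartheta$ any $q-1$ predictors are jointly uniform and independent of the fair sign $y$. Since $q\ge2$, it follows that $P_\vartheta$ is a strict law in $\mathcal P_\kappa$.

**Step 3: near orthogonality.** For $\vartheta\ne\vartheta'$ and integers $l,l'$, let
$$\omega(l,l')=\int_0^1\exp\big\{2\pi\sqrt{-1}\,(l\sigma_\vartheta(x)-l'\sigma_{\vartheta'}(x))\big\}\,dx.$$
This is the fraction of indices $i$ with $l(K+\vartheta(i))=l'(K+\vartheta'(i))$.

If $\vartheta(i)\ne\vartheta'(i)$, the two frequencies have greatest common divisor below $J$. A solution with $l\ne0$ then needs $|l|>K/J\ge J^\alpha$. The two polynomials agree at no more than $J^\alpha$ points. Hence $0\le\omega(l,l')\le J^{\alpha-1}$ whenever $0<|l|\le J^\alpha$.

For a smooth invisible $\phi$, Fourier expansion gives
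$$\int\phi(\sigma_\vartheta(x))\phi(\sigma_{\vartheta'}(x))\,dx=\sum_{l,l'\in\mathbb Z^p}\hat\phi(l)\overline{\hat\phi(l')}\prod_j\omega(l_j,l'_j).$$
Every contributing $l$ has at least $q$ nonzero entries. The terms with $\|l\|_\infty\le J^\alpha$ therefore total $O(J^{-(1-\alpha)q})$. By smoothness, the others decay faster than any power of $J$. Applying this to $\rho-1$ and $\rho FG$ gives
$$|\mathbb E_0\psi_\vartheta\psi_{\vartheta'}|\le CJ^{-(1-\alpha)q}.$$
By Bertrand's postulate, we can choose $J\asymp n^{1/((1-\alpha)q)}$ so that this bound is at most $\kappa/(4n)$.

**Step 4: the oracle.** Answer a query $\phi$ by $\mathbb E_0\phi$ whenever this is valid, and by its exact mean otherwise. We have $\operatorname{Var}_\vartheta\phi\ge(\kappa/2)\operatorname{Var}_0\phi$. So if $\mathbb E_0\phi$ is invalid under $P_\vartheta$, then
$$|\mathbb E_0(\phi-\mathbb E_0\phi)\psi_\vartheta|>\{\kappa\operatorname{Var}_0\phi/(2n)\}^{1/2}.$$
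Suppose this happens for $B$ values of $\vartheta$. Summing with suitable signs and applying Cauchy–Schwarz,
$$\frac{B^2\kappa}{2n}\le\mathbb E_0\Big(\sum\pm\psi_\vartheta\Big)^2\le4B+\frac{B^2\kappa}{4n}.$$
Thus $B\le16n/\kappa$.

Take $c<\alpha/q$ and fix the estimator's randomness. Its queries under $P_0$ exclude at most $16n\exp(n^c)/\kappa$ polynomials, which is fewer than half for large $n$. For every other $\vartheta$, it returns the same output $\hat m_0$ as under $P_0$. For these $\vartheta$,
$$\mathbb E_0d^2(\hat m_0(X),\mu)+\mathbb E_\vartheta d^2(\hat m_0(X),m_\vartheta(X))\ge\frac\kappa2\,\mu(\{u_*\})\,\delta^2\int(FG)^2.$$
Average over $\vartheta$ and the randomness. One of the laws then has risk at least a constant times
$$\delta^2\asymp n^{-2\beta(2+\alpha)/((1-\alpha)q)}.$$
Taking $\alpha$ small proves Theorem 3. ∎

**Proof of Corollary 1.** In Step 2, use $\sigma(x)=x\bmod1$ and a fixed small $\delta$. The transports and density are smooth, $m$ is nonconstant, and $Y$ is independent of each $X_j$. When all current transports are the identity, the partial transport residual applied to $\mu$ is $Y$. Its Fréchet regression on $X_j$ is the constant $\mu$, so centering returns the identity. ∎

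### A.5 Proof of Lemmas

#### A.5.1 Proof of Lemma 1

These bounds are standard. Let $\ell_g=(Z-g(X))^2-(Z-f(X))^2$, so that $\mathbb E\ell_g=\|g-f\|^2$. The loss is $4B$-Lipschitz in $g(X)$, so symmetrization and contraction give (S.1).

Also $\mathbb E\ell_g^2\le16B^2\mathbb E\ell_g$. Writing $\mathbb E_N$ for the sample mean, Bernstein's inequality gives
$$\mathbb P(\mathbb E\ell_g-2\mathbb E_N\ell_g>t)\le e^{-c_BNt}.$$
Take a union bound over a $1/N$-net, integrate in $t$, and use the near minimality of $\hat f$. This gives (S.2). ∎

#### A.5.2 Proof of Lemma 2

**Splitting the chain.** Divide $\{1,\dots,p+1\}$ into consecutive blocks $I_1,\dots,I_4$ of size at most $\lceil(p+1)/4\rceil$. Let $R_i$ be the composition of the transports indexed by $I_i$, where the index $p+1$ contributes none. For $t\in[0,1]$, define
$$\Delta(x,t)=R_2(R_1(u_0))-R_3^{-1}(R_4^{-1}(t)).$$
The map $R_4\circ R_3$ sends the two terms to $f(x)$ and $t$. By the mean value theorem,
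$$\Delta(x,t)=\lambda(x,t)\{f(x)-t\},\qquad L^{-p}\le\lambda(x,t)\le L^p.\tag{S.5}$$

If $R$ is $R_2$ or $R_3^{-1}$, then
$$R(u)=\int_0^1R'(r)\,\mathbf 1\{r\le u\}\,dr.$$
This is an inner product of vectors with norms at most $L^p$ and $1$. So $\Delta(x^S,\langle g(x)\rangle)$ is a difference of two matrices of max-norm at most $L^p$, indexed by $(z^S_{I_1},z^S_{I_2})$ and $(z^S_{I_3},z^S_{I_4})$.

**Rounding.** Put $\delta=k^{-\beta}$. We claim that there are coefficients $c_S$, depending only on $p$ and $s$, with
$$\Delta(x,t)=\sum_{|S|<s}c_S\,\Delta(x^S,t)+O(\delta^s).\tag{S.6}$$
Replacing every $x_j$ by $\langle x_j\rangle$ changes the transports, their inverses and $\Delta$ by $O(\delta^s)$. For $0\le\tau\le\delta$, put
$$\tilde T_j(\tau,u)=(1-\tau/\delta)\,T_j([x_j],u)+(\tau/\delta)\,T_j(\langle x_j\rangle,u).$$
This is a bijection in $u$ with slope at least $1/L$. By (3), all its partial derivatives in $(\tau,u)$ of total order at most $s$ are bounded by $L$. Its inverse in $u$ therefore also has bounded derivatives up to order $s$.

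Let $\phi(\tau_1,\dots,\tau_p)$ be $\Delta$ computed from these maps. On $[0,\delta]^p$ it is within $C\delta^s$ of its Taylor polynomial $\Pi$ of degree $s-1$. On the vertices $\delta\mathbf 1_S$ of this cube, $\Pi$ agrees with a multilinear polynomial of degree below $s$. Möbius inversion gives
$$\Pi(\delta,\dots,\delta)=\sum_{|S'|<s}\ \sum_{S\subset S'}(-1)^{|S'\setminus S|}\,\Pi(\delta\mathbf 1_S).$$
Since $\phi(\delta\mathbf 1_S)=\Delta(x^S,t)$, this proves (S.6).

**Conclusion.** Let $\eta=L^{-p}/(1+\max_S|c_S|)$ and
$$h(x)=\eta\sum_{|S|<s}c_S\,\Delta(x^S,\langle g(x)\rangle).$$
Then $h\in\mathcal H(g)$. Since $|g-\langle g\rangle|\le k^{-s}\le\delta^s$, (S.5) and (S.6) give $h=\eta\lambda(f-g)+O(\delta^s)$, with $\eta L^{-p}\le\eta\lambda\le1$. Take $\theta=1-\eta L^{-p}$. The class $\mathcal H(g)$ treats the predictors symmetrically, so the argument covers every order of composition. ∎

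#### A.5.3 Proof of Lemma 3

Write $\mathbf 1_z$ for the unit mass at $z$. A *witness* is a finitely supported invisible signed measure $\nu$ with $\nu(\{z\})F(z)>0$ at each of its atoms. Let $W$ be the set of all atoms of all witnesses. Small translates of a witness are witnesses, so $W$ is open.

**Step 1: any values of $q-1$ coordinates extend to a point of $W$.** Match the first $q$ coordinates with the last $q$, so that no pair contains two prescribed coordinates. One pair then contains none. Choose the free coordinates so that the two values of $a$ in each pair sum to zero. Use the wholly free pair to make $A=\sum_{j\le q}a(z_j)$ a noninteger.

Each pair has a second position, in which the first value of $a$ changes by $\pm1$ and the second by $\mp1$. One choice of sign always keeps both values in $[-1,1]$. At the resulting $2^q$ points, $F=\sin(\pi A)/(2\pi)$, which is nonzero and changes sign whenever one pair moves.

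The alternating sum of unit masses at these points is invisible, because any $q-1$ coordinates miss some pair. With the right overall sign, it is a witness.

**Step 2: for each $z$, there are finitely many $z_i\in W$ and real $c_i$ such that $\mathbf 1_z-\sum c_i\mathbf 1_{z_i}$ is invisible.** Linear functionals on finitely supported signed measures correspond to arbitrary functions $Q:\mathbb T^{2q}\to\mathbb R$. By linear algebra, it suffices to show that $Q=0$ if $Q$ vanishes on $W$ and annihilates all finitely supported invisible measures.

A *box sum of order $r$* is the alternating sum of $Q$ over the $2^r$ points obtained by giving two values to each of $r$ coordinates and fixing the rest. All box sums of order $q$ vanish, since the corresponding measures are invisible.

Suppose those of order $r+1$ vanish, where $r<q$. Then a box sum on a set $S$ of $r$ coordinates does not depend on the coordinates outside $S$. By Step 1 and the openness of $W$, every point of $\mathbb T^S$ has a neighborhood in which all such box sums vanish. Box sums are additive under subdivision, so by compactness they all vanish. Descending to $r=0$ gives $Q=0$.

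**Step 3: smoothing.** Let $\phi$ be smooth and supported close to $z$. With the points from Step 2, the function
$$\phi-\sum_ic_i\,\phi(\cdot+z-z_i)$$
is a convolution with an invisible measure, and its subtracted terms are supported in $W$. Apply this to the pieces of $F$ under a finite smooth partition of unity. We obtain a smooth $F_1$, with compact support in $W$, such that $F-F_1$ is invisible.

Convolving a witness with a narrow nonnegative bump gives a smooth invisible function with compact support in $\{F\ne0\}$. Its product with $F$ is nonnegative, and is positive near the atoms. By compactness, a finite sum $\Psi$ of such functions has $\Psi F>0$ on the support of $F_1$.

For a large constant $B$, the function
$$w=1+\frac{B\Psi-F_1}{F},$$
with the quotient read as zero where $F=0$, is smooth and at least one. Moreover $wF=(F-F_1)+B\Psi$ is invisible. Divide $w$ by its maximum. ∎

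#### A.5.4 Proof of Lemma 4

Take $w$ from Lemma 3, and let $w_0=\min w>0$. Let $b:\mathbb T\to[0,1]$ be a smooth approximation to the indicator of a short arc. We can make $\bar b=\int b>0$ arbitrarily small and $\int b^2/\bar b$ arbitrarily close to one. Put
$$\lambda=\bar b+(1-\bar b)\frac b{\bar b},\qquad e=\frac{b-\bar b}{(1-\bar b)\left(\int b^2/\bar b-\bar b\right)}.$$
Then $\lambda>0$, and direct calculation gives
$$\int\lambda=1,\qquad\int e=0,\qquad\int(1-e)\lambda=0.$$
The range of $e$ lies in an arbitrarily small neighborhood of $[0,1]$.

On the $2q-1$ coordinates $I=\{2q+1,\dots,p\}$, define
$$h=\sum_{S\subset I,\ |S|\ge q}\ \prod_{j\in S}e(z_j)\prod_{j\in I\setminus S}(1-e(z_j)).$$
Each term has at least $q$ factors $e(z_j)$ of mean zero, so $h$ is invisible. The function $1-h$ is the same sum over $|S|<q$. So each term of $(1-h)G$ has at least $q$ factors $(1-e(z_j))\lambda(z_j)$ of mean zero, and $(1-h)G$ is invisible too.

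When all $e(z_j)$ lie in $[0,1]$, $h$ is a probability. By continuity, we can choose $b$ so that $-w_0/2\le h\le1+w_0/2$. Set
$$\rho=1-h+hw,\qquad\kappa=w_0/2.$$
Then $\kappa\le\rho\le2$. Finally,
$$\rho-1=h\,(w-1),\qquad \rho FG=F\cdot(1-h)G+hG\cdot wF,$$
and each term is an invisible function times a function of other coordinates. ∎

## B Computational Complexity Analysis

A matrix has max-norm at most one exactly when it is the off-diagonal block of a positive semidefinite matrix with diagonal entries at most one. Each fit in Algorithm 1 therefore minimizes a convex quadratic over a bounded semidefinite feasible set with nonempty interior. There are boundedly many blocks, each of size at most $2k^D=O(n)$. Accuracy $1/N$, which is all that Lemma 1 needs, is reached in polynomial time. The algorithm solves $O(n\log^2n)$ such programs, and it evaluates $\hat m(x)$ by replaying the stored updates.

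The estimator of Theorem 2 solves $O(n\log n)$ convex quadratic programs, each with $O(k^{1+\beta})=O(n)$ variables and polynomially many linear constraints. Irrational constraint bounds may be rounded up by a factor of at most two, which changes only constants.
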